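# Embedding Graph Metrics in Subquadratic Time: Distortion within 2+ε of Optimal and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Euclidean distortion* $c(G)$ of a weighted graph $G$ is the least distortion with which its shortest-path distances can be represented in a Euclidean space of any dimension. An optimal embedding can be obtained from the distance matrix by semidefinite programming, but for a sparse graph this matrix is quadratically larger than the input. We show how to avoid it. For a connected undirected graph with $n$ vertices, $m$ edges and polynomially bounded positive integer lengths, and for fixed $0<\varepsilon\le1$, our randomized algorithm finds an embedding in $O(\log n)$ dimensions with distortion at most $(2+\varepsilon)c(G)$. It uses $\tilde O(m^{2-\varepsilon/16})$ arithmetic operations and $\tilde O(n)$ working space. Under the Orthogonal Vectors Conjecture the factor 2 is best possible: for no $\varepsilon,\eta>0$ can an $O(m^{2-\eta})$-time algorithm output, with probability $1-o(1)$, an embedding of distortion at most $(2-\varepsilon)c(G)$. We also obtain distortion $O(q^2)c(G)$ with $\tilde O(mn^{1/q})$ operations, for every positive integer $q$.

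## 1 Introduction

Let $n$ objects be the vertices of a graph $G=(V,E)$ with $m$ weighted edges, and let the dissimilarity $\delta(i,j)$ of two objects be their shortest-path distance. We seek points $x_i$ in Euclidean space that represent these dissimilarities. The *distortion* of the embedding is
$$\max_{i\ne j}\frac{|x_i-x_j|}{\delta(i,j)}\cdot\max_{i\ne j}\frac{\delta(i,j)}{|x_i-x_j|},$$
and $c(G)$ denotes its minimum over all embeddings in all dimensions.

Asano et al. [3] pointed out that the distance matrix is the obstacle to embedding large data sets. They used size-constrained clustering to run multi-dimensional scaling in linear space, without a guarantee on the quality of the result. They asked for a linear-space algorithm that finds a low-dimensional embedding of provably low distortion. One of their applications, canonical forms of surfaces [11], shows a second difficulty. There the dissimilarities are geodesic distances in a mesh, and recomputing them contributes $O(n^4\log n)$ to their time bound.

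A sparse graph describes quadratically many distances in linear space. This suggests a stronger question: how close to $c(G)$ can an algorithm come if it has neither the space to store the distance matrix nor the time to look at it? Distortion is a worst-case measure, so a single overlooked pair can spoil the embedding.

### Contribution

Throughout, $G$ is simple, connected and undirected, has edge lengths in $[1,\Delta]$, and is given by read-only adjacency lists. The notation $\tilde O$ hides factors polynomial in $\log(nΔ)$ and $1/\varepsilon$. We prove three results. Both algorithms are randomized, succeed with probability at least $1-1/n$, and use $\tilde O(n)$ working space.

1. Distortion $(2+\varepsilon)c(G)$ in dimension $O(\varepsilon^{-2}\log n)$ can be achieved in $\tilde O(m^{2-\varepsilon/16})$ time (Theorem 4.6).
2. Distortion $O(q^2)c(G)$ in dimension $O(\log n)$ can be achieved in $\tilde O(mn^{1/q})$ time (Theorem 4.7).
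3. Under the Orthogonal Vectors Conjecture, no $O(m^{2-\eta})$-time algorithm outputs an embedding of distortion at most $(2-\varepsilon)c(G)$ with probability $1-o(1)$. This holds even for unweighted sparse graphs and unrestricted dimension (Theorem 5.3).

To our knowledge, the best approximation factor previously available in subquadratic time for general sparse graphs was $O(\log n)$.

The algorithms first cluster the vertices so that lower bounds on all distances have a short description. They then alternate between embedding a sample of the pairs and using that embedding to hash well-separated pairs apart. The lower bound uses the same hashing in the opposite direction. An embedding that beats the factor 2 must stretch a hidden pair slightly more than an average pair, and repeated hashing turns this advantage into a fast search.

Our time bounds count arithmetic operations on real numbers, including square roots, exponentials, and uniform or Gaussian samples. Space counts stored numbers. We do not analyze rounding errors. The hidden logarithmic powers are large, so we make no claim of practical speed, and the space is linear only up to these factors.

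### Organization

Section 2 discusses earlier work. Section 3 constructs the clusterings, and Section 4 turns them into embeddings. Section 5 proves the lower bound. Section 6 lists open problems.

## 2 Related Work

### 2.1 Low-Distortion Embedding

Bourgain [5] proved that $c(G)=O(\log n)$. Linial, London and Rabinovich [16] made this algorithmic, and their embedding takes $\tilde O(m)$ time on a graph. Its guarantee does not improve when $c(G)$ is small. They also expressed $c(G)$ as a semidefinite program with a constraint for every pair, and they bounded the distortion of expanders by an inequality of the kind used in Lemma 5.2.

Arora, Hazan and Kale [1] applied multiplicative weights to this program. Solvers with small storage have been developed for general semidefinite programs [24]. These methods work with an explicit list of constraints, which here has quadratic length. In any fixed dimension, approximating the least distortion within a small power of $n$ is NP-hard [18]. For this reason we allow logarithmic dimension.

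### 2.2 Distances in Sparse Graphs

Sparse graphs have distance oracles of stretch 2 with subquadratic size [19] and subquadratic construction time [10]. The midpoint argument of Section 3.1 is related to these constructions. An oracle alone does not tell us which pairs an embedding contracts.

Encoding set disjointness by paths through hub vertices is standard in lower bounds for diameter problems [20, 4]. In our setting one distant pair hardly changes $c(G)$. Our reduction therefore extracts information from the embedding itself.

### 2.3 Other Tools

Section 3.2 is Matoušek's argument for embedding into $\ell_\infty$ [17], run with pairwise independent samples. Section 4.1 combines two known methods. One is oblivious routing, used as a preconditioner as in Sherman [22] and built from partitions of unity as in Rozhoň et al. [21]. The other is matrix multiplicative weights for programs with diagonal constraints [2, 15]. We prove the versions that we need. Section 4.3 draws on locality-sensitive hashing [13, 9] and on Clarkson's constraint sampling [7].

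## 3 Clustering

Write $\mathrm{ball}(v,\rho)$ for the closed ball of radius $\rho$ about $v$. *With high probability* means with failure probability at most $(n\Delta/\varepsilon)^{-C}$, where the constant $C$ can be chosen freely. We take union bounds over polynomially many such events without comment.

Upper bounds on embedded distances need to be enforced only on edges. For the lower bounds we use a relative of the well-separated pair decomposition [6].

A *cover of stretch $\kappa$* is a list of triples $(A,B,r)$, with $A,B\subseteq V$ and $r>0$, such that:

- $\delta(i,j)\ge r$ whenever $i\in A$ and $j\in B$;
- every two distinct vertices $i,j$ lie on opposite sides of some triple with $r\ge\delta(i,j)/\kappa$;
- only $\tilde O(1)$ different values of $r$, called *scales*, occur.

Its *weight* is $\sum(|A|+|B|)$ and its *area* is $\sum|A||B|$. We never store a cover. We store $\tilde O(n)$ numbers from which its triples can be listed, one at a time and in a fixed order.

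### 3.1 Size-constrained clusters

We use the following test, in the spirit of Cohen's size estimation [8]. Given $U\subseteq V$, a radius $\rho$ and an integer $k\ge1$, sample each vertex of $U$ with probability $1/k$. One shortest-path computation finds all vertices within distance $\rho$ of the sample. Repeat this $\tilde O(1)$ times, and let $\mathrm{Heavy}(U,\rho,k)$ be the set of vertices found in at least half of the trials.

If $|\mathrm{ball}(v,\rho)\cap U|\ge k$, a trial finds $v$ with probability at least $1-1/e$. If this number is below $k/4$, the probability is below $1/4$. Hence, with high probability, the test returns all vertices of the first kind and none of the second. It takes $\tilde O(m)$ time.

Put $s=\lceil(n^2/m)^{1/4}\rceil$ and $k=\lceil n/s\rceil$. For each scale $r=(1+\varepsilon)^t/2\le n\Delta$, where $t=0,1,\dots$, form clusters as follows.

1. Start with $U=V$. While $\mathrm{Heavy}(U,r/2,s)$ contains a vertex $v$, make $\mathrm{ball}(v,r/2)\cap U$ a cluster and remove it from $U$.
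2. Make every vertex of $U\cap\mathrm{Heavy}(U,r,k)$ a singleton cluster.
3. Assign the vertices of $U$ independently and uniformly to $2k$ clusters. Do this $\tilde O(1)$ times.

Each nonempty cluster $A$ gives the triple $(A,\{j:\delta(j,A)\ge r\},r)$.

**Lemma 3.1** *With high probability these triples form a cover of stretch $2(1+\varepsilon)$, weight $\tilde O(m^{7/4})$ and area $\tilde O(n^2)$. It can be constructed and listed in $\tilde O(m^{7/4})$ time and $\tilde O(n)$ space.*

**Proof:** Given $i\ne j$, take the largest scale with $2r\le\delta(i,j)$. Then $r\ge\delta(i,j)/(2+2\varepsilon)$.

The clusters of Steps 1 and 2 have diameter at most $r$. If either vertex belongs to such a cluster, the other is at distance at least $r$ from it, and the pair is covered.

Otherwise $i,j\in U$, and $\mathrm{ball}(j,r)\cap U$ has fewer than $k$ vertices, none equal to $i$. In each repetition of Step 3, the cluster of $i$ avoids this ball with probability at least $1/2$. So the pair is covered with high probability.

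We now count clusters. Step 1 creates at most $4n/s$. Afterwards, every ball of radius $r/2$ contains fewer than $s$ vertices of $U$. If distinct $i,j\in U$ have $\delta(i,j)\le r$, a shortest path between them has an edge $uv$ with $\delta(i,u)\le r/2$ and $\delta(v,j)\le r/2$. Each orientation of an edge accounts for at most $s^2$ ordered pairs. Therefore
$$\sum_{j\in U}|\mathrm{ball}(j,r)\cap U|\le 2ms^2+n\le4ms^2,$$
and Step 2 creates at most $16ms^2/k\le16ms^3/n$ clusters. Including Step 3 and all scales, the number of clusters is
$$\tilde O(n/s+ms^3/n)=\tilde O(n^{1/2}m^{1/4})=\tilde O(m^{3/4}).$$
Each cluster costs $\tilde O(m)$ time to create or list and contributes at most $n$ to the weight. Each vertex lies in $\tilde O(1)$ clusters, which gives the bounds on area and space. □

### 3.2 Clusters from random landmarks

A larger stretch permits a much smaller weight. The next lemma is also used in Section 4.1.

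**Lemma 3.2** *For $K\ge1$, one can sample a family $\mathcal L$ of $\tilde O(K)$ nonempty vertex sets, each described by $O(1)$ integers, with the following property with high probability. For all balls $B,B'$ with $|B\cup B'|\le K|B|$, some $L\in\mathcal L$ meets $B\cup B'$ in exactly one vertex, and this vertex lies in $B$.*

*If this property holds and $K\ge1+n^{1/q}$ for a positive integer $q$, then for all $i,j$ some $L\in\mathcal L$ satisfies*
$$|\delta(i,L)-\delta(j,L)|\ge\delta(i,j)/(2q).\tag{1}$$

**Proof:** Identify $V$ with $\{1,\dots,n\}$ and fix a prime $P\in[4n,8n]$. For random residues $a,b$ and $1\le2^t\le P$, the set $L=\{v:(av+b\bmod P)<2^t\}$ contains vertices pairwise independently with probability $p=2^t/P$.

Let $U=B\cup B'$ and choose $t$ with $1/4<p|U|\le1/2$. For $v\in B$,
$$\Pr[L\cap U=\{v\}]\ge p-|U|p^2\ge p/2.$$
The required event thus has probability at least $|B|p/2\ge1/(8K)$. There are at most $n^4$ pairs of balls, so $\tilde O(K)$ samples for each $t$ suffice. Empty samples are ignored.

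For (1), let $\rho=\delta(i,j)/(2q)>0$. For $0\le t\le q$, let $B_t$ be the ball of radius $t\rho$, centered at $i$ for even $t$ and at $j$ for odd $t$. Consecutive balls are disjoint, and $|B_{t+1}|\le n^{1/q}|B_t|$ for some $t<q$. Some $L$ meets $B_t$ and misses $B_{t+1}$, which gives (1). □

**Lemma 3.3** *For a positive integer $q=O(\log n)$, with high probability one can construct and list a cover of stretch $8q$ and weight $\tilde O(n^{1+1/q})$ in $\tilde O(mn^{1/q})$ time and $\tilde O(n)$ space.*

**Proof:** Take $K=1+n^{1/q}$. For each $L\in\mathcal L$ and each power of two $r\in[1/(8q),n\Delta]$, let $V_h=\{v:\lfloor\delta(v,L)/r\rfloor=h\}$. List the triples
$$(V_h,\ V_{h+2}\cup V_{h+3}\cup V_{h+4},\ r)$$
whose sides are nonempty. Their sides are at distance at least $r$, and their total weight is at most $4n$. Given $i\neq j$, choose $L$ by (1) and $r$ with $2r\le|\delta(i,L)-\delta(j,L)|<4r$. One of these triples covers the pair, and $r\ge\delta(i,j)/(8q)$. □

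## 4 Graph Embedding

A *demand* is a triple $(i,j,r)$ with $0<r\le\delta(i,j)$. A map $x$ *meets* it if $|x_i-x_j|\ge r$. A suitably scaled optimal embedding meets all demands and is $c(G)$-Lipschitz. We first treat demands that we have time to list, and then all the demands described by a cover. We assume $\varepsilon\le1/10$ until the final theorems.

### 4.1 Listed demands

Fix the family $\mathcal L$ of Lemma 3.2 with $K=3$, and put $\ell=\lceil\log_2n\rceil$. By (1) with $q=\ell$, the points $y_i=|\mathcal L|^{-1/2}(\delta(i,L))_{L\in\mathcal L}$ satisfy
$$\delta(i,j)/\beta\le|y_i-y_j|\le\delta(i,j),\qquad\beta=2\ell\sqrt{|\mathcal L|}=\tilde O(1).\tag{2}$$
In particular $c(G)\le\beta$. Our first step represents Lipschitz maps by bounded coefficients.

**Lemma 4.1** *In $\tilde O(m)$ time and $\tilde O(n)$ space one can compute vectors $a_i\in\mathbb R^N$, $i\in V$, with $N=\tilde O(n)$ and $\tilde O(1)$ nonzero entries each, such that:*

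*(a) $\|a_i-a_j\|_1\le\alpha\,\delta(i,j)$, where $\alpha=\tilde O(1)$;*

*(b) every 1-Lipschitz map $f$ from $V$ to a Euclidean space can be written as $f(i)=f(o)+\sum_h a_{i,h}g_h$, where $o$ is a fixed vertex and all $|g_h|\le1$.*

**Proof:** For levels $0\le t\le\tau=\lceil\log_2(n\Delta)\rceil$, put $r_t=2^t$ and $R_t=(2\ell+1)r_t$. Level $0$ uses the single landmark set $V$, level $\tau$ uses $\{o\}$, and every other level uses all sets of $\mathcal L$. A shortest-path forest from a landmark set $L$ partitions $V$ into rooted *cells*. For such a cell $C$ at level $t$, define
$$\psi_C(i)=\min\{r_t,\ \delta(i,V\setminus C),\ \max(0,R_t-\delta(i,L))\}.$$
This function is 1-Lipschitz and vanishes outside $C$.

For every $i$ and $t$, some cell has $\psi_C(i)=r_t$. This is immediate at levels $0$ and $\tau$. At another level, choose $0\le k\le\ell$ with
$$|\mathrm{ball}(i,(2k+2)r_t)|\le2\,|\mathrm{ball}(i,2kr_t)|.$$
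Some $L$ has exactly one landmark in the larger ball, and it lies in the smaller ball. It is the unique nearest landmark of every vertex in $\mathrm{ball}(i,r_t)$, so its cell has $\psi_C(i)=r_t$.

Normalize the values $\psi_C(i)$ at level $t$ to a probability vector $\pi^t(i)$. Each vertex lies in at most $|\mathcal L|$ cells of the level, so
$$\|\pi^t(i)-\pi^t(j)\|_1\le\frac2{r_t}\sum_C|\psi_C(i)-\psi_C(j)|\le\frac{4|\mathcal L|\,\delta(i,j)}{r_t}.$$
For a pair $h=(C,C')$ of cells at levels $t$ and $t+1$, set
$$a_{i,h}=3R_t\,\pi^t_C(i)\,\pi^{t+1}_{C'}(i),$$
and omit coordinates that vanish for all $i$. The $\ell_1$-distance between product distributions is at most the sum of the distances between their factors. This gives (a) with $\alpha=18\tau(2\ell+1)|\mathcal L|$.

For a retained coordinate, the roots $v,v'$ of $C,C'$ are at distance at most $R_t+R_{t+1}=3R_t$. Put $g_h=(f(v)-f(v'))/(3R_t)$. The sum in (b) telescopes over the levels to $f(i)-f(o)$.

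Each landmark set needs two runs of Dijkstra's algorithm. The first finds its cells. The second finds the values $\delta(i,V\setminus C)$: it uses only edges inside cells, and initially labels each vertex with the length of its shortest edge leaving the cell. □

The next lemma optimizes over bounded coefficients. We write $\langle Q,Y\rangle=\operatorname{tr}(QY)$.

**Lemma 4.2** *Let $N=\tilde O(n)$, and let $0<\theta\le1/2$ with $1/\theta=\tilde O(1)$. Let $Q$ be a symmetric $N\times N$ matrix, and let $D$ be a given positive diagonal matrix with $\operatorname{tr}D=1$ and $-D\preceq Q\preceq D$. Put*
$$\mu=\max\{\langle Q,Y\rangle:Y\succeq0,\ Y_{hh}\le1\text{ for all }h\}.$$
*Using $\tilde O(1)$ products of $Q$ with vectors and $\tilde O(n)$ further time and space, one finds with high probability a vector $g$ with $g^TQg\ge\mu-6\theta$ and $\|g\|_\infty\le\Gamma$, for a known bound $1\le\Gamma=\tilde O(1)$.*

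**Proof:** Let $F=D^{-1/2}QD^{-1/2}$, so $\|F\|\le1$. For an optimal $Y$, let $Z^*=D^{1/2}YD^{1/2}$. Add a dummy coordinate on which $F$ vanishes, and use it to raise the trace of $Z^*$ to 1.

Put $\eta=\theta^3/4$ and $T=\lceil\ln(N+1)/(\eta\theta)\rceil$. In round $t=1,\dots,T$, let
$$H_t=\eta\sum_{s<t}(F-J_s/\theta),\qquad Z_t=e^{H_t}/\operatorname{tr}e^{H_t},$$
where the coordinate projections $J_t$ are chosen as follows.

Since $\|H_t\|=\tilde O(1)$, a Taylor polynomial $P_t$ for $e^{H_t/2}$ of degree $\tilde O(1)$ has $P_t^2$ between $(1\pm\theta/10)e^{H_t}$. Average the squared entries of $P_t\xi$ over $\tilde O(1)$ standard Gaussian vectors $\xi$. With high probability this gives estimates $\omega_h$ of all $(P_t^2)_{hh}$ within factors $1\pm\theta/10$. Let $\omega=\sum_h\omega_h$, and let $J_t$ project onto the non-dummy coordinates with $\omega_h/\omega>D_{hh}/\theta^2$. These coordinates have $\sum D_{hh}\le\theta^2$, so $\langle J_t,Z^*\rangle\le\theta^2$.

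We have $\|F-J_t/\theta\|\le2/\theta$. The Golden–Thompson inequality and the bound $e^z\le1+z+z^2$ for $|z|\le1$ give
$$\ln\operatorname{tr}e^{H_{t+1}}\le\ln\operatorname{tr}e^{H_t}+\eta\langle F-J_t/\theta,Z_t\rangle+\eta\theta.$$
On the other hand, $\ln\operatorname{tr}e^{H_{T+1}}\ge\langle H_{T+1},Z^*\rangle\ge\eta T(\mu-\theta)$. Thus some round satisfies
$$\langle F,Z_t\rangle-b/\theta\ge\mu-3\theta,\qquad b=\langle J_t,Z_t\rangle.$$
Let $Z'=(I-J_t)Z_t(I-J_t)$. The matrices $Z_t^{1/2}$ and $(I-J_t)Z_t^{1/2}$ have Frobenius norm at most 1 and differ by $\sqrt b$ in that norm. Hence
$$|\langle F,Z_t-Z'\rangle|\le2\sqrt b\le b/\theta+\theta,$$
and $\langle F,Z'\rangle\ge\mu-4\theta$.

In every round, draw $\tilde O(1)$ candidates $z=(I-J_t)P_t\xi/\sqrt\omega$ with fresh Gaussian vectors. In the round just identified, their covariance lies between $(1\pm\theta)Z'$, so it is within $\theta$ of $Z'$ in trace norm. Therefore $z^TFz$ has mean at least $\mu-5\theta$ and variance at most 8. By Cantelli's inequality it is at least $\mu-6\theta$ with probability at least $\theta^2/9$.

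Keep the best candidate of all rounds, delete its dummy coordinate, and return $g=D^{-1/2}z$. For every candidate, each $z_h/\sqrt{D_{hh}}$ is a centered Gaussian of variance at most $2/\theta^2$. This gives the bound $\Gamma$. □

**Lemma 4.3** *Suppose a list of polynomially many demands can be scanned in time $T_1$ and $\tilde O(n)$ space. In $\tilde O(m+T_1)$ time and $\tilde O(n)$ space one finds, with high probability, a $(1+\varepsilon)c(G)$-Lipschitz map into $\tilde O(1)$ dimensions that meets every listed demand.*

**Proof:** First suppose that a number $c\ge c(G)$ is given. We form constraints $k$, each with a pair $(i,j)$, a length $l_k$ and a sign $\sigma_k$. An edge gives its own length and sign $-1$. A demand $(i,j,r)$ gives length $r/c$ and sign $+1$, but is omitted if $\varepsilon|y_i-y_j|\ge r/c$.

By (2), every constraint has $\delta(i,j)\le\beta l_k/\varepsilon$. Hence $b_k=(a_i-a_j)/l_k$ satisfies $\|b_k\|_1^2\le W:=(\alpha\beta/\varepsilon)^2$. Apply Lemma 4.1(b) to an optimal embedding scaled to have Lipschitz constant 1. The Gram matrix $Y$ of its coefficients satisfies
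$$Y_{hh}\le1,\qquad\sigma_k(b_k^TYb_k-1)\ge0\quad\text{for all }h,k.\tag{3}$$

Given a probability vector $w$ on the constraints, let
$$Q=\sum_kw_k\sigma_kb_kb_k^T,\qquad D=\sum_kw_k\|b_k\|_1\operatorname{diag}(|b_{k,h}|)_h.$$
Cauchy–Schwarz gives $-D\preceq Q\preceq D$, and $\operatorname{tr}D\le W$. Add a multiple of the identity to make $\operatorname{tr}D=2W$. Apply Lemma 4.2 to $Q/(2W)$ and $D/(2W)$ with $\theta=\varepsilon/(12W)$. By (3), the resulting $g$ and the numbers $u_k=\sigma_k((b_k^Tg)^2-1)$ satisfy
$$\sum_kw_ku_k\ge-\varepsilon,\qquad|u_k|\le\Lambda:=W\Gamma^2.$$

Repeat this step, obtaining $g^t$ and $u^t$ in iteration $t$ from weights proportional to $\exp(-\zeta\sum_{s<t}u^s_k)$, where $\zeta=\varepsilon/\Lambda^2$. The sum of the unnormalized weights grows by a factor of at most $1+\zeta\varepsilon+\zeta^2\Lambda^2=1+2\zeta\varepsilon$ per iteration. If there are $K$ constraints, then after $T=\lceil\ln(2K)/(\zeta\varepsilon)\rceil=\tilde O(1)$ iterations every constraint has $T^{-1}\sum_tu_k^t\ge-3\varepsilon$.

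Let $x_i$ be the concatenation of $T^{-1/2}(a_i^Tg^t)_{t\le T}$ and $\varepsilon y_i$. This map is $(1+O(\varepsilon))$-Lipschitz. Every demand, including an omitted one, has $|x_i-x_j|\ge(1-O(\varepsilon))r/c$. Scale $x$ by the least factor that meets all demands.

Run this procedure for all powers $c$ of $1+\varepsilon$ in $[1,2\beta]$, and return the map with the least Lipschitz constant. That constant is at most $(1+O(\varepsilon))c(G)$, and we rescale $\varepsilon$.

The weights are never stored. Each is recomputed in $\tilde O(1)$ time from the vectors $g^t$. Thus normalizing the weights, forming $D$, or multiplying by $Q$ takes one scan of the edges and demands. □

### 4.2 Random cuts

Let $\xi$ have independent centered Gaussian coordinates of variance $\pi/2$, and let $U$ be uniform in $[0,1]$. A *random cut* divides Euclidean space according to the parity of $\lfloor\langle\xi,x\rangle+U\rfloor$.

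**Lemma 4.4** *A random cut separates two points at distance $s$ with a probability $\varphi(s)$ that is a strictly increasing, concave function of $s^2$. Moreover, $s-2s^2\le\varphi(s)\le s$.*

**Proof:** If the projections differ by $w$, the probability over $U$ is
$$\operatorname{dist}(w,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{k=1,3,\dots}\frac{\cos\pi kw}{k^2}.$$
Here $w$ is Gaussian with $\mathbb E|w|=s$ and $\mathbb Ew^2=\pi s^2/2$. Taking expectations replaces $\cos\pi kw$ by $\exp(-\pi^3k^2s^2/4)$, which proves the first statement. The second follows from $|w|-w^2\le\operatorname{dist}(w,2\mathbb Z)\le|w|$. □

### 4.3 All demands of a cover

Suppose a cover has stretch $\kappa$, weight at most $S$ and area at most $SM$, where $2\le M\le n$ and $S$ is polynomially bounded. Its demands are the $(i,j,r)$ with $i\in A$ and $j\in B$ for some triple $(A,B,r)$. Fix $0<\gamma\le1$ and put
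$$T=\left\lceil\frac{\ln M}{\varepsilon^2(1-4\varepsilon)}\right\rceil,\qquad\nu=\lceil2N_0M^\gamma\rceil,$$
where $N_0$ is a sufficiently large constant times $T^2\log(n\Delta/\varepsilon)$.

The algorithm has $\lceil1/\varepsilon\rceil$ *phases*, each with $\nu$ new hash tables. An *item* consists of a table, a triple $(A,B,r)$ and a pair $(i,j)\in A\times B$. At the start of a phase all its items are *live*. Each round $t=1,\dots,T$ has three steps.

1. If live items remain, draw $\tilde O(n)$ of them independently and uniformly.
2. By Lemma 4.3, compute a map $x^t$ that meets the demands of the sampled items and of all leftovers from earlier phases.
3. Each table independently draws a random cut with probability $\varepsilon$, and otherwise does nothing. An item of that table dies if the cut separates $\varepsilon x^t_i/r$ from $\varepsilon x^t_j/r$.

The items that are live after round $T$ are the *leftovers* of the phase. If there are more than $2\nu S$, discard the phase and repeat it.

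At the end, concatenate the maps from all rounds of the retained phases and divide by the square root of their number. A Johnson–Lindenstrauss projection [14] then reduces the dimension to $O(\varepsilon^{-2}\log n)$. With probability at least $1-1/(4n)$ it preserves all distances within $1\pm\varepsilon$.

**Lemma 4.5** *If the cover can be listed in time $T_0$ and $\tilde O(n)$ space, then with probability at least $1-1/(2n)$ this algorithm produces distortion at most $(1+O(\varepsilon))\kappa\,c(G)/\gamma$ within $\tilde O(m+T_0+SM^\gamma)$ time and $\tilde O(n)$ space.*

**Proof:** Once $x^t$ is fixed, a live item with demand $(i,j,r)$ dies with probability
$$p_t=\varepsilon\,\varphi(\varepsilon|x^t_i-x^t_j|/r)\le\min\{\varepsilon,\ \varepsilon^2|x^t_i-x^t_j|/r\}.\tag{4}$$
If $x^t$ meets the demand, then $p_t\ge\varepsilon^2(1-2\varepsilon)$.

*There are few leftovers.* Fix the live items at the start of a round. Choose one bipartition of $V$ for each scale, and call an item separated if the bipartition for its scale separates its pair. There are $2^{\tilde O(n)}$ such choices. By Hoeffding's inequality, with high probability the separated fractions in the sample and among all live items differ by at most $\varepsilon^3$, simultaneously for every choice.

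The random action of a single table in Step 3 is a distribution on these choices, and it is the same distribution for all tables. Averaging over it shows that the mean of $p_t$ over all live items is within $\varepsilon^3$ of its mean over the sample. This holds even though $x^t$ depends on the sample. The mean over all live items is therefore at least $\varepsilon^2(1-3\varepsilon)$.

Allowing probability $\varepsilon$ for a failure of Step 1 or 2, a round multiplies the expected number of live items by at most $1-\varepsilon^2(1-4\varepsilon)$. A phase starts with at most $\nu SM$ items, so it ends with at most $\nu S$ in expectation. By Markov's inequality each attempt is retained with probability at least $1/2$. With high probability $\tilde O(1)$ attempts suffice.

*A demand with no leftover is served on average.* Fix a triple and one of its pairs $(i,j)$. Let $n_t$ be the number of tables in which the corresponding item is live after round $t$, so $n_0=\nu$. Given the past and $x^t$, the variable $n_t$ is binomial with parameters $n_{t-1}$ and $1-p_t\ge1/2$. By Chernoff's bound, with high probability,
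$$n_{t-1}\ge N_0\quad\Longrightarrow\quad n_t\ge\Bigl(1-\frac1{2T}\Bigr)(1-p_t)\,n_{t-1}.$$
We may assume this for all demands, rounds and attempts.

Suppose $n_T=0$, and let $t$ be the first round with $n_t<N_0$. Then
$$N_0>n_t\ge\frac\nu2\prod_{s=1}^T(1-p_s),$$
so the product is less than $M^{-\gamma}$. Since $1-p_s\ge\exp(-p_s/(1-\varepsilon))$, inequality (4) yields
$$\frac1T\sum_{t=1}^T|x^t_i-x^t_j|\ge\frac{(1-\varepsilon)\gamma r\ln M}{\varepsilon^2T}\ge(1-O(\varepsilon))\gamma r.\tag{5}$$

*Distortion.* Once a demand has a leftover, Step 2 meets it in every round of every later phase. Hence each demand has average distance at least $(1-O(\varepsilon))\gamma r$ in all retained phases but at most one. There are at least $1/\varepsilon$ phases, and a root mean square is at least the mean. So the concatenation separates the pair by $(1-O(\varepsilon))\gamma r$. The concatenation is also $(1+\varepsilon)c(G)$-Lipschitz. Every pair has a demand with $r\ge\delta(i,j)/\kappa$, and the distortion bound follows.

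*Time and space.* Besides the current sample, we store the $\tilde O(1)$ maps and the random choices of the tables. This takes $\tilde O(n+\nu)=\tilde O(n)$ space.

To recover the live items, process one triple and one table at a time. For each vertex of $A\cup B$, compute its sides in the table's cuts so far, and sort the vertices by these bit strings. The live pairs are exactly the products of the $A$-part and the $B$-part of each group. Thus one sweep counts all live items in $\tilde O(T_0+\nu S)$ time. A second sweep extracts the items with $\tilde O(n)$ prescribed random ranks.

The same sweep lists the leftovers of a retained phase within this bound, because there are at most $2\nu S$ of them. Hence Lemma 4.3 applies with $T_1=\tilde O(n+T_0+\nu S)$, and it is called $\tilde O(1)$ times. □

We stop the algorithm if it exceeds its time bound. Now let $0<\varepsilon\le1$ be the desired accuracy. Use the cover of Lemma 3.1 with $S=\tilde O(m^{7/4})$, $M=\max(2,m^{1/4})$ and $\gamma=1-\varepsilon/4$. Then $2/\gamma\le2+2\varepsilon/3$. Running Lemmas 3.1 and 4.5 with a small constant multiple of $\varepsilon$ proves our main upper bound.

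**Theorem 4.6** *Let $G$ be a connected undirected graph with edge lengths in $[1,\Delta]$, and let $0<\varepsilon\le1$. With probability at least $1-1/n$, an embedding of $G$ into $O(\varepsilon^{-2}\log n)$ dimensions with distortion at most $(2+\varepsilon)c(G)$ can be computed in $\tilde O(m^{2-\varepsilon/16})$ time and $\tilde O(n)$ working space.*

For the second algorithm we may assume $q\le\lceil\log_2n\rceil$, since that case implies the result for larger $q$. Use Lemma 3.3 with parameter $2q$, and take $M=n$, $\gamma=1/(2q)$ and a small constant $\varepsilon$.

**Theorem 4.7** *For the same graphs and every positive integer $q$, with probability at least $1-1/n$, an embedding into $O(\log n)$ dimensions with distortion $O(q^2)c(G)$ can be computed in $\tilde O(mn^{1/q})$ time and $\tilde O(n)$ working space.*

## 5 Lower Bound

An instance of *Orthogonal Vectors* consists of two lists $A,B$ of subsets of a universe of size $u$. The question is whether some $a\in A$ and $b\in B$ are disjoint. In this section $n$ is the length of each list. The *Orthogonal Vectors Conjecture* says that for no $\eta>0$ does a bounded-error randomized algorithm solve this problem in $n^{2-\eta}u^{O(1)}$ time. It follows from the randomized Strong Exponential Time Hypothesis [23].

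Add one new element to all sets of $A$ and another to all sets of $B$. Now all sets are nonempty, and two sets from the same list intersect. Lists can be padded with copies of the whole universe without creating disjoint pairs. We assume that $n$ is a power of 4, and we treat list entries as distinct objects.

### 5.1 The graph

Fix $0<\varepsilon<1$. Since $(2/(2-\varepsilon))^2>1+\varepsilon$, we can choose an even constant $D\ge4$ and a constant $0<\lambda<1$ with
$$(1-\lambda)\left(\frac{2D}{(2-\varepsilon)(D+34)}\right)^2\ge1+\frac\varepsilon2.\tag{6}$$
Let $X$ be a regular bipartite multigraph of constant degree with sides $A,B$, whose normalized biadjacency matrix has second singular value at most $\lambda$. Since $n$ is a square, such a graph is obtained in nearly linear time by powering the expander of Gabber and Galil [12]. It is connected. Let $N(v)$ be the set of vertices at $X$-distance less than $D$ from $v$, and let $z$ be a constant bounding all $|N(v)|$.

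A *hub* is a tuple $(I_1,\dots,I_{2z})$ of nonempty, pairwise intersecting subsets of the universe, each of size at most $2z$. There are $u^{O(1)}$ hubs. A vertex $v$ is *attached* to a hub if every set in $N(v)$ contains one of its entries. Then:

> $(*)$ Vertices $v,v'$ are attached to a common hub if and only if the sets in $N(v)\cup N(v')$ pairwise intersect.

The forward implication is immediate. For the converse, choose a common element for every pair of these sets, including each set paired with itself. For each set, let the elements chosen for its pairs form one entry of the tuple. Repeat entries if necessary.

The unweighted graph $G$ has the edges of $X$, without multiplicities, and a vertex for every hub that has an attachment. Each attachment is realized by a new path of length $D/2$, called a *spoke*. The graph is built in $nu^{O(1)}$ time, up to logarithmic factors. Its average degree is bounded by a constant depending only on $\varepsilon$.

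**Lemma 5.1** *Suppose there is exactly one disjoint pair $(a^*,b^*)$, and its $X$-distance is at least $2D$. Then $\delta(a^*,b^*)\ge2D$ and $c(G)\le D+34$.*

**Proof:** A simple path from $a^*$ to $b^*$ consists of edges of $X$ and passages through hubs. Each passage has length $D$. A path with no passage, or with at least two, has length at least $2D$. Suppose there is exactly one passage, from $v$ to $v'$. By $(*)$, either $a^*\notin N(v)$ or $b^*\notin N(v')$. So the rest of the path has length at least $D$, which proves the first claim.

For $v\in A\cup B$, let $h(v)$ be the $X$-distance from $v$ to the complement of $N(a^*)$. Some vertex is at $X$-distance exactly $D$ from $a^*$, so $h\le2D$. We claim that
$$\delta(v,v')\le D+|h(v)-h(v')|\qquad(v,v'\in A\cup B).\tag{7}$$
This follows from $(*)$ unless $N(v)\cup N(v')$ contains both $a^*$ and $b^*$. Neither neighborhood contains both, so we may assume $a^*\in N(v)$ and $a^*\notin N(v')$. Then $h(v')=0$. Walk $h(v)$ steps from $v$ to a vertex outside $N(a^*)$. That vertex shares a hub with $v'$, which proves (7).

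Give each vertex $w$ of $G$ a *base* $v(w)\in A\cup B$ and a *depth* $s(w)$. A vertex of $X$ is its own base and has depth 0. An interior vertex of a spoke has the spoke's end in $X$ as its base, and its distance from that end as its depth. A hub has depth $D/2$ and any attached vertex as its base. Put
$$\bar h(w)=\max\{0,\ h(v(w))-4s(w)\}.$$
This is zero at hubs, whichever base is chosen.

Embed $w$ by concatenating three blocks:

- $D/\sqrt2$ times a unit vector private to $w$;
- $\sqrt D\,s(w)$ times a unit vector private to the hub of its spoke, or zero if $s(w)=0$;
- the single coordinate $\sqrt D\,\bar h(w)$.

Along an edge, $s$ changes by at most 1 and $\bar h$ by at most 4. Its embedded squared length is therefore at most $D^2+17D$.

Consider distinct vertices $w,w'$ of depths $s,s'$. If both have positive depth and the same hub, then $\delta(w,w')\le D$, and their embedded distance is at least $D$. Otherwise put $e=|\bar h(w)-\bar h(w')|$. By (7) and Cauchy–Schwarz,
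$$\delta(w,w')\le D+5s+5s'+e\le\sqrt{1+51/D}\,\sqrt{D^2+Ds^2+Ds'^2+De^2}.$$
The last square root is their embedded distance. The distortion is thus at most $\sqrt{(D+17)(D+51)}\le D+34$. □

The embedding just constructed depends on knowing $a^*$. The next lemma shows that every good embedding carries some of this knowledge.

**Lemma 5.2** *Under the assumptions of Lemma 5.1, every embedding $x$ of distortion at most $(2-\varepsilon)c(G)$ satisfies*
$$|x_{a^*}-x_{b^*}|^2\ge\Bigl(1+\frac\varepsilon2\Bigr)\mu,\qquad\text{where }\mu=\frac1{n^2}\sum_{a\in A,\,b\in B}|x_a-x_b|^2.$$

**Proof:** Scale $x$ so that its longest edge has length 1. Let $\bar x_A,\bar x_B$ be the centroids of the two sides, and let $\sigma_A^2,\sigma_B^2$ be the mean squared distances from them. Then
$$\mu=|\bar x_A-\bar x_B|^2+\sigma_A^2+\sigma_B^2.$$
By the singular value bound, the mean squared length of an edge of $X$ is at least $\mu-2\lambda\sigma_A\sigma_B\ge(1-\lambda)\mu$. Hence $\mu\le1/(1-\lambda)$. Lemma 5.1 gives $|x_{a^*}-x_{b^*}|\ge2D/((2-\varepsilon)(D+34))$. Now apply (6). □

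### 5.2 Searching with embeddings

**Theorem 5.3** *Let $0<\varepsilon,\eta<1$. Suppose an algorithm takes a connected unweighted graph $G$ with $m$ edges, runs in $O(m^{2-\eta})$ time, and with probability $1-o(1)$ outputs the coordinates of an embedding, in any dimension, of distortion at most $(2-\varepsilon)c(G)$. Then the Orthogonal Vectors Conjecture is false. It suffices that the algorithm works for graphs whose average degree is at most a constant depending on $\varepsilon$.*

**Proof:** We first treat instances with at most one disjoint pair. By Lemma 4.4 there are constants
$$\varphi(1)<p<p'<\varphi\bigl(\sqrt{1+\varepsilon/2}\bigr).$$
Choose a power of four $k\ge4$ with $\varphi(1)k^2+2k+2\le pk^2$. An instance of size $n$ is *split* as follows.

1. Build $X$ and test the $O(n)$ pairs at $X$-distance less than $2D$. If one is disjoint, report it and stop.
2. Build $G$ and run the assumed algorithm. Compute $\mu$ from the centroids and variances. If $\mu>0$, rescale the output so that $\mu=1$.
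3. Apply a random cut, obtaining $A=A_0\cup A_1$ and $B=B_0\cup B_1$. Divide each of the four parts into groups of size $n/k$, padding the last group. The *children* are all pairs of groups from $A_0,B_1$ and all pairs of groups from $A_1,B_0$.

A split takes $n^{2-\eta}u^{O(1)}$ time, since the output size is bounded by the running time. Every child has at most one disjoint pair.

If the cut separates a fraction $f$ of $A\times B$, there are at most $fk^2+2k+2\le2k^2$ children. By the concavity in Lemma 4.4, $\mathbb Ef\le\varphi(1)$, whether or not the embedding algorithm succeeded. The expected number of children is therefore at most $pk^2$.

Suppose a disjoint pair exists and Step 1 misses it. By Lemma 5.2, with probability $1-o(1)$ its squared distance after rescaling is at least $1+\varepsilon/2$. For large $n$, it therefore passes to a child with probability at least $p'$.

Split recursively to depth $t$, where $t=\Theta(\log n)$ is the largest integer with $(2k^2/p')^t\le n^{\eta/2}$. All instances in the recursion have size at least $\sqrt n$. Solve those at depth $t$ by testing every pair. The expected number of these tests is at most
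$$(pk^2)^t(n/k^t)^2=p^tn^2,$$
and an existing disjoint pair is found with probability at least $(p')^t$. Repeat the whole procedure $O((p')^{-t})$ times. This finds the pair with probability at least $0.99$, in expected time
$$\bigl(n^{2-\eta/2}+(p/p')^tn^2\bigr)u^{O(1)}\le n^{2-\eta'}u^{O(1)},$$
where $\eta'>0$ depends only on $\varepsilon$ and $\eta$.

Now consider an arbitrary instance, and let $\Sigma$ consist of the list entries that belong to some disjoint pair. Test $O(n^{0.9})$ random entries against the opposite list. If $|\Sigma|\ge n^{0.1}$, this finds a pair with probability at least $0.99$.

If no pair is found, randomly partition each list into groups whose common size is a power of four of order $n^{0.7}$. If $|\Sigma|<n^{0.1}$, then with probability $1-O(n^{-0.1})$ no group contains two members of $\Sigma$. Each of the $O(n^{0.6})$ pairs of groups then has at most one disjoint pair. Run the preceding procedure on all of them.

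The total expected time is $(n^{1.9}+n^{2-0.7\eta'})u^{O(1)}$, and only verified pairs are reported. Stopping after a large constant multiple of this time gives a bounded-error algorithm that contradicts the conjecture. □

The reduction needs the cut probabilities only up to a small constant error, so it does not depend on exact real arithmetic. The exponent 2 in Theorem 5.3 cannot be raised. Indeed, listing all demands $(i,j,\delta(i,j))$ by repeated shortest-path computations and applying Lemma 4.3 gives the factor $1+\varepsilon$ in $\tilde O(nm)$ time.

## 6 Conclusions and Future Work

We studied the embedding of shortest-path distances when the distance matrix can be neither stored nor scanned. Under the Orthogonal Vectors Conjecture, and for polynomially bounded lengths, 2 is the threshold approximation factor for algorithms that run in $m^{2-\Omega(1)}$ time and succeed with probability $1-o(1)$. A constant factor remains achievable with any fixed time exponent above 1. Both algorithms use nearly linear space.

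Several questions remain. Our lower bound concerns the construction of an embedding, and estimating the number $c(G)$ may be easier. We do not know whether a constant factor is possible in $\tilde O(m)$ time. By Lemma 4.5, the factor 2 drops to $1+O(\varepsilon)$ on any class of sparse graphs whose covers of stretch $1+\varepsilon$ and area $\tilde O(n^2)$ can be built and listed in $n^{2-\Omega(1)}$ time and nearly linear space. Surface meshes are natural candidates. Finally, removing the logarithmic factors by which our working space exceeds the output size would meet the linear-space requirement of Asano et al. [3] in logarithmic dimension.
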